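# Recovering Hierarchies of Hidden Persistent Subgoals from Reward Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal approaches to hierarchical reinforcement learning (HRL) infer the dependencies among subgoals by observing when each subgoal is achieved. We show that a hierarchy can be recovered without these observations. We assume that achieved subgoals persist, that prerequisites are monotone, that each subgoal can be attempted separately, and that episodes may be polynomially long. The only feedback is whether the final goal was reached. Suppose there are $n$ subgoals, of which $k$ are the goal and its ancestors. If the goal is achievable, our algorithm exactly recovers a canonical hierarchy for it in $O(k^2\log n)$ episodes and polynomial time. Depth, in-degree and cycles are unrestricted. Depending on the ranking rule, the hierarchy has the fewest possible levels or, on AND/OR structures with known attempt costs, is recursively optimal. Three worst-case lower bounds complement this result. First, $\Omega(k^2)$ episodes are necessary. Second, non-adaptive interventions need $\exp(\Omega(\sqrt n))$ episodes. Third, identifying the whole structure, or finding a plan within a factor $n^{1-\varepsilon}$ of the shortest, needs $\exp(n^{\Omega(1)})$ episodes.

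## 1 Introduction

In a long-horizon task with sparse reward, an agent must complete many intermediate steps before it receives any feedback. HRL organizes these steps into a hierarchy, in which the policy for one subgoal calls the policies for others. The central difficulty is to obtain this hierarchy from experience.

Khorasani et al. (2025) formulate the problem causally. Their subgoals are persistent resources with AND/OR prerequisites, and achieving a subgoal acts as an intervention. On trees and on a family of random graphs, they bound the training cost of targeted interventions and compare it with that of random ones. Their agent receives substantial help. It observes a separate variable for every subgoal, and the cost analysis assumes that causal discovery makes no errors. The analysis also assumes that estimated causal effects flag the ancestors of a goal that the agent may not yet have reached. Their ranking rules have minimum-cost guarantees when all subgoals are AND or all are OR.

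This leaves a basic question: **can the sparse reward itself reveal the hierarchy?** There is good reason for doubt. The effect of one subgoal on the reward can be masked by an alternative route, or blocked by a missing prerequisite elsewhere. Indeed, learning an AND/OR circuit from its output takes exponentially many experiments, even when internal wires can be set freely (Angluin et al., 2006).

We show that the hierarchy can nevertheless be learned efficiently, even where the structure that contains it cannot. The results below concern persistent subgoals with monotone prerequisites, each of which can be attempted separately. Our main contributions are as follows:

- We define a canonical hierarchy for every such environment (Section 4). Under a level rule it has the fewest possible levels. Under a cost rule it is recursively optimal on every AND/OR structure.
- We give a deterministic algorithm that recovers the goal's part of this hierarchy from $O(k^2\log n)$ reward bits, using episodes of polynomial length (Section 5). It needs no subgoal observations, demonstrations or causal-effect estimates. It extends to unreliable attempts and noisy rewards.
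- We prove that this episode count is optimal up to the logarithm, and that non-adaptive interventions need $\exp(\Omega(\sqrt n))$ episodes (Section 6). This establishes an advantage of targeted interventions without assuming an oracle.
- We prove that recursive optimality cannot be strengthened to global optimality with polynomially many episodes, even within a factor $n^{1-\varepsilon}$ and with unlimited computation (Section 6).

## 2 Related Work

**Causal HRL and subtask graphs:** Hu et al. (2022) and Khorasani et al. (2025) apply causal discovery to observed environment variables. Sohn et al. (2020) infer subtask graphs from observed completion and eligibility vectors. Amir and Chang (2008) learn action models under partial observation, with each feature observed at some frequency. In our setting, intermediate subgoals are never observed.

**Learning from the outcome:** The closest earlier work is on value injection. Angluin et al. (2006) give polynomial-time algorithms for constant-depth AND/OR/NOT circuits and for logarithmic-depth circuits of constant fan-in. They also prove an exponential lower bound for general AND/OR circuits. Angluin et al. (2008) treat bounded fan-in circuits of bounded shortcut width.

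Reading a hidden variable through a distinguishing experiment comes from this line of work and from automata learning. So does hiding a conjunction behind masking gates. Our agent cannot force a subgoal to be achieved, and our positive result restricts neither depth nor fan-in. It avoids the lower bound by recovering a hierarchy rather than an equivalent circuit.

Automata learning (Angluin, 1987; Rivest and Schapire, 1993) has been applied to non-Markovian rewards (Gaon and Brafman, 2020). Its cost is polynomial in the number of automaton states, which is at least $2^d$ for an AND of $d$ independent subgoals. Our binary search follows Rivest and Schapire. Delta debugging (Zeller and Hildebrandt, 2002) can shrink a successful sequence to a minimal one, but does not control which alternatives survive. Barzilai et al. (2026) study outcome-level feedback for autoregressive models, where learnability depends on the advantage of correct intermediate decisions.

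**Planning with a known model:** Recursive optimality is due to Dietterich (2000). Our canonical hierarchy adapts Knuth's (1977) generalization of Dijkstra's algorithm. Its cost rule is closely related to the set-additive heuristic of Keyder and Geffner (2008). These methods take the prerequisites as input, while we obtain the hierarchy from rewards.

## 3 Problem Statement and Notations

Let $V=\{1,\dots,n\}$ be the subgoals and let $g\in V$ be the final goal. The state is the set $X\subseteq V$ of achieved subgoals. It is empty at the start of each episode.

**Assumption 3.1 (Persistence and monotonicity).** Each $x\in V$ has an unknown monotone prerequisite $\theta_x:2^V\to\{0,1\}$ that does not depend on $x$ itself. At each step the agent *attempts* one subgoal $x$. If $\theta_x(X)=1$, the state becomes $X\cup\{x\}$. Otherwise it does not change.

An episode is a word $\sigma$ over $V$. We write $X(\sigma)$ for its final state. The agent observes only
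$$R(\sigma)=\mathbb 1\{g\in X(\sigma)\}.$$
A *plan* is a word with reward 1. An attempt of $x$ has a known cost $w(x)>0$, and the cost of a word or a set is the sum over its members. We write $V^*$ for the set of subgoals that some word achieves, and we assume $g\in V^*$.

**Definition 3.2 (Subgoal structure).** The subgoal structure has an edge $u\to x$ when $\theta_x$ depends on $u$. In that case $u$ is a *parent* of $x$. Cycles are allowed. The set $\mathrm{Anc}$ consists of $g$ and its ancestors, and $k=|\mathrm{Anc}|$.

The agent does not know $k$. It uses an upper bound $\ell\le n$ on the number of nodes of a simple directed path within $\mathrm{Anc}$. The choice $\ell=n$ is always valid.

A *requirement* of $x$ is a minimal set $Q$ with $\theta_x(V\setminus Q)=0$. Its members are parents of $x$, and $\theta_x(X)=1$ exactly when $X$ meets every requirement. A *root* has no requirements. An *AND subgoal* has only singleton requirements, and an *OR subgoal* has one nonempty requirement. An *AND/OR structure* contains only these types.

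General monotone prerequisites also cover thresholds and alternative recipes. They include delete-free STRIPS tasks with hidden facts, where inapplicable actions have no effect. There, each subgoal records that one action has been applied, and $g$ is an extra action whose precondition is the task's goal.

**Definition 3.3 (Hierarchy).** A hierarchy is a directed acyclic graph on a set of subgoals such that $\theta_x(P(x))=1$ for each node $x$. Here $P(x)$ is the set of proper ancestors of $x$ in the hierarchy. The in-neighbors of $x$ are its *subtasks*. The level $L(x)$ is the largest number of nodes on a path ending at $x$. A set $C$ of nodes is *closed* if $P(u)\subseteq C$ for all $u\in C$.

A hierarchy defines a multi-level policy. The policy $\pi_x$ calls $\pi_u$ for each subtask $u$ not yet completed, and then attempts $x$. From the empty state, it attempts each member of $P(x)\cup\{x\}$ once, and every attempt succeeds.

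**Definition 3.4 (Recursive optimality).** A hierarchy on $V^*$ is recursively optimal if, for every $x$, the set $P(x)$ has minimum cost among the closed sets $C$ with $\theta_x(C)=1$.

Thus no subgoal can be achieved more cheaply by calling a different collection of the other policies.

**Remark 3.5 (Scope).** Attempts are primitive in our model. We do not analyze the training of low-level controllers, so our episode counts measure a different quantity from the training cost of Khorasani et al. (2025). Long episodes are unavoidable without further information. If $g$ is the AND of $d$ random roots among $n-1$, a fixed episode of length $H$ is rewarded with probability at most $(H/(n-1))^d$.

## 4 Ranking Rules and the Canonical Hierarchy

We first describe the hierarchy that a planner with full knowledge would build. A ranking rule assigns a key $\kappa(x)$ to $x$ once $P(x)$ has been chosen.

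**Cost Ranking Rule.** $\kappa(x)=w(x)+w(P(x))$.

**Level Ranking Rule.** $\kappa(x)=1+\max_{u\in P(x)}\kappa(u)$, where the maximum over the empty set is 0.

Subsets of an ordered list are compared as follows: $C<C'$ if the latest element of their symmetric difference belongs to $C'$.

**Definition 4.1 (Canonical hierarchy).** Start with an empty list $B$. Call $x\notin B$ a candidate if $\theta_x(B)=1$. While a candidate exists:

1. For each candidate $x$, let $P(x)$ be the least closed $C\subseteq B$ with $\theta_x(C)=1$.
2. Append the candidate with the smallest key to $B$, breaking ties by index.

Write $\prec$ for the order of the final list. The subtasks of $x$ are
$$\mathrm{Sub}(x)=P(x)\setminus\bigcup_{u\in P(x)}P(u).$$
The *goal's hierarchy* is the restriction to $P(g)\cup\{g\}$.

A *derivation tree* for $x$ is a finite tree with root labeled $x$. For each requirement of $x$, the root has one subtree, which is a derivation tree for a member of that requirement. The cost of the tree counts repeated labels with multiplicity.

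**Theorem 4.2.** *Under Assumption 3.1, Definition 4.1 gives a hierarchy on $V^*$ that is a subgraph of the subgoal structure. Moreover:*

1. *Under the level rule, every subgoal has the smallest level that it has in any hierarchy.*
2. *Under the cost rule, each subtask of $x$ has the smallest key among the achievable members of some requirement of $x$. The cost of $\pi_x$ is at most that of any derivation tree for $x$.*
3. *Under the cost rule on an AND/OR structure, the hierarchy is recursively optimal. The policy $\pi_g$ is a minimum-cost plan if the non-root members of $\mathrm{Anc}$ are all AND, or are all OR, or if $\mathrm{Anc}$ induces a tree directed toward $g$.*

All proofs appear in the Appendix.

## 5 Hierarchy Recovery from Reward (HRR)

Definition 4.1 processes subgoals from the smallest key upward. An agent that sees only reward cannot follow this order, because the next subgoal may have no visible effect. HRR instead starts from a subgoal whose effect is visible and tests which known subgoals it needs. If a test reveals an unknown shortcut, the same test makes a subgoal on that shortcut visible. HRR then turns to that subgoal.

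Consider a fire that can be lit with coal, which costs 5, or with wood, which costs 1. Suppose the agent has identified coal and has seen that "coal, fire" is rewarded. Removing coal destroys the reward, but this does not make coal the right subtask. The agent therefore replaces coal by a sweep through all unidentified subgoals. The reward returns, and a binary search attributes it to wood. The agent records wood first. When it later returns to the fire, it drops coal and keeps wood.

### 5.1 The Algorithm

HRR maintains a closed set $D$ of *settled* subgoals, whose sets $P(u)$ and keys are known. Write $D$ as $a_1\prec\dots\prec a_m$. Let $A_i=\{a_1,\dots,a_i\}$, and let $\alpha_i$ be the word $a_1\cdots a_i$. For a closed set $C$, let $[C]$ list its members in the order $\prec$. The *sweep* $\Omega$ consists of $\ell$ passes through $V\setminus D$.

**Definition 5.1 (Sensor).** A triple $(x,j,z)$, with $x\notin D$ and $z$ a word, is a sensor if
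$$R(\alpha_j\,x\,z)=1\qquad\text{and}\qquad R(\alpha_j\,z)=0.$$

Sensors are produced by the subroutine $\mathrm{Pivot}(\alpha,\Omega,s)$. It is called when $R(\alpha\Omega s)=1$ and $R(\alpha s)=0$. By binary search, it finds a suffix $x\Omega'$ of $\Omega$ with $R(\alpha x\Omega's)=1$ and $R(\alpha\Omega's)=0$. It returns $(x,\Omega's)$ after at most $\lceil\log_2(n\ell)\rceil$ episodes.

**Algorithm 1: Hierarchy Recovery from Reward (HRR)**

```
 1  D ← ∅
 2  while g ∉ D do
 3      sort D as a_1, …, a_m by key and index; form the sweep Ω
 4      (x, z) ← Pivot(α_m, Ω, empty word);  j ← m;  C ← ∅
 5      for i = m down to 1 do
 6          s ← [C] x α_j z
 7          if R(α_{i−1} s) = 1 then
 8              do nothing                                        (drop)
 9          else if R(α_{i−1} Ω s) = 0 then
10              C ← C ∪ {a_i} ∪ P(a_i)                            (keep)
11          else
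12              (x, z) ← Pivot(α_{i−1}, Ω, s);  j ← i−1;  C ← ∅   (switch)
13      P(x) ← C;  compute κ(x);  D ← D ∪ {x}
14  return P(u) for every u ∈ P(g) ∪ {g}
```

The inner loop has three outcomes.

1. **Drop:** The subgoal $x$ can be achieved from $A_{i-1}\cup C$, so nothing is added.
2. **Keep:** Even a sweep of the unsettled subgoals cannot replace $a_i$. This certifies that $a_i\in P(x)$.
3. **Switch:** The sweep changes the reward. This yields a sensor for an unsettled subgoal that can be achieved from $A_{i-1}$.

After a switch, the scan continues downward and never restarts. The subgoal held at the end is settled correctly, even though subgoals with smaller keys may still be unknown. No decision is revised later.

**Theorem 5.2.** *Suppose Assumption 3.1 holds and $g$ is achievable. Under either ranking rule, HRR returns exactly the goal's canonical hierarchy. It runs in polynomial time and uses at most*
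$$\frac{k(k+1)}2\,\bigl(\lceil\log_2(n\ell)\rceil+2\bigr)=O(k^2\log n)$$
*episodes, each of length $O(kn\ell)$.*

The guarantees of Theorem 4.2 therefore hold for the learned policy. They compare it with alternatives throughout the true environment, including those that the agent never identifies.

**Corollary 5.3 (Noise).** *In the setting of Theorem 5.2, suppose that an attempt whose prerequisite holds succeeds with conditional probability at least $p_0>0$. Suppose also that each reward bit is flipped independently with probability $\rho<1/2$. Let $\gamma=1-2\rho$. Given $p_0$ and $\rho$, the same hierarchy can be recovered with probability at least $1-\delta$ in*
$$O\bigl(\gamma^{-2}k^2\log n\,\log(n/\delta)\bigr)$$
*episodes. Their length grows by a factor $O(p_0^{-1}\log(n/\gamma))$.*

## 6 Cost Analysis

We first consider the two graph families of Khorasani et al. (2025). In a semi-Erdős–Rényi graph, each edge $u\to v$ with $u<v$ is present independently with probability $p=c\ln n/(n-1)$. Here $0<c<1$ is fixed and $g=n$.

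**Corollary 6.1.** *Consider AND/OR structures in which subgoals without parents are roots, and use the cost rule.*

1. *On a complete $b$-ary tree directed away from its root, with $b\ge2$, HRR finds a minimum-cost plan in $O(\log^3n)$ episodes. With $\ell=\lceil\log_2 n\rceil+1$, it makes $O(n\log^5n)$ attempts in total.*
2. *On a semi-Erdős–Rényi graph, with probability $1-o(1)$ the following holds for every assignment of AND/OR types. HRR uses $O(n^{2c}\log^2n)$ episodes, and its plan has minimum cost if $c<1/2$.*

We now turn to lower bounds. They use acyclic AND/OR structures with unit costs. They hold for randomized agents with unlimited computation and episode length, even if the agent also sees the step at which $g$ is achieved.

**Theorem 6.2 (Near-optimality).** *For every odd $k=n\ge3$, an agent that recovers the goal's canonical hierarchy with probability at least $2/3$ on all AND structures needs at least $(k-1)^2/24$ episodes in the worst case.*

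An agent is *non-adaptive* if it chooses all its episodes before seeing any feedback. Random exploration is a special case.

**Theorem 6.3 (Targeting is necessary).** *For infinitely many $n$, there is a distribution over OR structures on which a non-adaptive agent needs $\exp(\Omega(\sqrt n))$ episodes to find a shortest plan with probability $1/2$. The same bound holds for recovering the goal's canonical hierarchy.*

On these structures, HRR finds a shortest plan in $O(n^2\log n)$ episodes.

**Theorem 6.4 (Limit of reward feedback).** *For every $\varepsilon\in(0,1/2)$ there is $\eta>0$ with the following property. For infinitely many $n$, there is a distribution over AND/OR structures such that:*

1. *every structure has a plan of length at most $n^\varepsilon$;*
2. *an agent using at most $2^{n^\eta}$ episodes outputs a plan shorter than $n^{1-\varepsilon}$ with probability $o(1)$.*

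*In particular, such an agent identifies the reward function $R$, or the structure, with probability $o(1)$.*

With observed subgoals, the structures of Theorem 6.4 can be identified in at most $n$ episodes. Hiding the subgoals therefore causes a real loss, but that loss does not extend to the canonical hierarchy. Table 1 collects the bounds.

**Table 1.** Worst-case number of episodes with reward feedback only.

| Objective | Interventions | Episodes |
|---|---|---|
| Goal's canonical hierarchy | Adaptive | $O(k^2\log n)$ and $\Omega(k^2)$ |
| Goal's canonical hierarchy | Non-adaptive | $\exp(\Omega(\sqrt n))$ |
| Plan within a factor $n^{1-\varepsilon}$ of the shortest | Adaptive | $\exp(n^{\Omega(1)})$ |
| Structure, up to equality of rewards | Adaptive | $\exp(n^{\Omega(1)})$ |

## 7 Conclusion

For persistent subgoals with monotone prerequisites and separate attempts, targeted interventions recover a canonical hierarchy from the final reward. The number of episodes is nearly optimal and depends only logarithmically on the number of irrelevant subgoals. On AND/OR structures, polynomially many episodes suffice for recursive optimality, but in the worst case they do not suffice for global optimality or full identification. Consumable resources and jointly trained low-level controllers remain outside our analysis.

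---

## A The Canonical Hierarchy

We use two consequences of Assumption 3.1 throughout. First, running a word from a larger state leads to a larger final state. Second, attempts outside $\mathrm{Anc}$ do not affect $X\cap\mathrm{Anc}$, because $\mathrm{Anc}$ contains all parents of its members.

### A.1 Auxiliary Lemma

**Lemma A.1.** *Under either ranking rule:*

*(a) If $C$ is closed, the word $[C]$ takes any state $X$ to $X\cup C$.*

*(b) The final list is $V^*$, sorted by key and then by index.*

*(c) $P(x)$ is the least closed subset of $V^*$ on which $\theta_x=1$.*

*(d) For each $u\in\mathrm{Sub}(x)$, some requirement $Q$ of $x$ satisfies $Q\cap P(x)=\{u\}$ and has no member preceding $u$. Moreover,*
$$P(x)=\bigcup_{u\in\mathrm{Sub}(x)}\bigl(\{u\}\cup P(u)\bigr).\tag{1}$$

*(e) Let $x\in\mathrm{Anc}\cap V^*$, and let $E\subseteq P(x)\cup\{x\}$ be closed. From any state $X$, making $\ell$ passes through a list that contains $E\setminus X$ achieves all of $E$.*

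*Proof.* (a) The members of $P(u)$ appear before $u$ in $[C]$, and $\theta_u(P(u))=1$. Apply induction along the word.

(c) When $x$ first becomes a candidate, $P(x)$ is the least suitable subset of the current list. Any set containing a later element is larger. Hence $P(x)$ never changes, and it is least among the suitable subsets of the final list. Part (b) identifies that list with $V^*$.

(b) Listed subgoals are achievable by (a). No unlisted subgoal has its prerequisite satisfied by the final list, so no word achieves one.

Now suppose $v$ is listed immediately after $u$. If $v$ was a candidate when $u$ was chosen, then $(\kappa(u),u)<(\kappa(v),v)$ by that choice. Otherwise $u\in P(v)$. Then $P(u)\subseteq P(v)$, and both rules give $\kappa(v)>\kappa(u)$.

(d) Put $C=(P(x)\setminus\{u\})\cup\{v:v\prec u\}$. This set is closed, because $u\notin P(v)$ for every $v\in P(x)$. Also $C<P(x)$. By (c), some requirement $Q$ of $x$ is disjoint from $C$. Since $P(x)$ meets $Q$, the first claim follows.

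For (1), an element of $P(x)$ that is not a subtask lies in $P(u)$ for a later $u\in P(x)$. Repeating this step ends at a subtask, and the sets $P(u)$ are closed. This gives one inclusion. The other holds because $P(x)$ is closed.

(e) By (d), subtask edges are edges of the subgoal structure. Thus $E\subseteq\mathrm{Anc}$, and its members have level at most $\ell$. By induction, all members of $E$ with level at most $t$ are achieved after pass $t$. ∎

### A.2 Proof of Theorem 4.2

By Lemma A.1(d), the subtask edges form a subgraph of the subgoal structure, and the set of ancestors of $x$ in this subgraph is $P(x)$. It is acyclic because its edges respect $\prec$.

**Part 1.** Define $F_0=\emptyset$ and $F_t=\{x:\theta_x(F_{t-1})=1\}$. These sets increase with $t$. In any hierarchy, induction shows that a node of level at most $t$ belongs to $F_t$.

Conversely, we show by induction that each $x\in F_t$ has canonical level at most $t$. Under the level rule, $\kappa=L$. The set $S=\{v:L(v)\le t-1\}$ is therefore an initial segment of $\prec$, and so it is closed. By induction it contains $F_{t-1}$, so $\theta_x(S)=1$. Lemma A.1(c) gives $P(x)\le S$. Since $S$ is an initial segment, $P(x)\subseteq S$ and $L(x)\le t$.

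**Part 2.** The first statement follows from Lemma A.1(b) and (d). The requirements given by (d) are distinct for distinct subtasks.

Take a derivation tree for $x$, and let $u_Q$ be the child of its root chosen for requirement $Q$. Every label in the tree is achievable. By (1),
$$\kappa(x)\le w(x)+\sum_{u\in\mathrm{Sub}(x)}\kappa(u)\le w(x)+\sum_Q\kappa(u_Q).$$
Induction on the tree bounds the right side by the cost of the tree.

**Part 3.** If $x$ is a root or an AND subgoal, every closed set satisfying $\theta_x$ contains $\{u\}\cup P(u)$ for every parent $u$. The union of these sets is itself closed and satisfies $\theta_x$. It therefore equals $P(x)$ and has minimum cost.

If $x$ is an OR subgoal, Lemma A.1(d) gives $P(x)=\{u\}\cup P(u)$, where $u$ is its first achievable parent. Any closed set satisfying $\theta_x$ contains $\{v\}\cup P(v)$ for some parent $v$. Its cost is at least $\kappa(v)\ge\kappa(u)$. This proves recursive optimality.

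In the all-AND case, every plan achieves all of $\mathrm{Anc}$, while $\pi_g$ attempts each member at most once and attempts nothing else.

For the other two cases, take any plan. Build a derivation tree for $g$ by choosing, for each requirement, a member that the plan achieved earlier. Achievement times strictly decrease along a branch, so no label repeats on it. In the all-OR case, there is only one branch. In the tree case, siblings have distinct labels and each ancestor has a unique path to $g$, so no label repeats anywhere. In both cases the derivation tree costs no more than the plan, and Part 2 applies. ∎

## B Analysis of HRR

### B.1 Sensors

Suppose $D$ is closed and sorted by $\prec$. Then each $A_i$ is closed, and $X(\alpha_i)=A_i$.

**Lemma B.1.** *If $(x,j,z)$ is a sensor, then $\theta_x(A_j)=1$ and $x\in\mathrm{Anc}\cap V^*$. For every word $\sigma$:*

*(i) if $x\in X(\sigma)$, then $R(\sigma\alpha_jz)=1$;*

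*(ii) if $X(\sigma)\subseteq A_j$, then $R(\sigma\alpha_jz)=0$.*

*Proof.* Attempting $x$ in state $A_j$ changes the reward. Hence the attempt succeeds and $x\in\mathrm{Anc}$. The word $z$ reaches $g$ from $A_j\cup\{x\}$ but not from $A_j$. In case (i), the state after $\sigma\alpha_j$ contains $A_j\cup\{x\}$. In case (ii), it equals $A_j$. ∎

### B.2 Proof of Theorem 5.2

In this proof, $P$ always denotes the true canonical sets. We show by induction over the outer loop that $D$ is a closed subset of $\mathrm{Anc}\cap V^*$ and that its stored sets and keys are correct. Given this, line 3 sorts $D$ by $\prec$, by Lemma A.1(b).

The call in line 4 is valid. Indeed, $R(\alpha_m)=0$ because $g\notin D$. Also $R(\alpha_m\Omega)=1$, by Lemma A.1(e) with $E=P(g)\cup\{g\}$.

**Invariant.** We claim that the following holds before step $i$ of the inner loop, and with $i=0$ after the loop:

- $(x,j,z)$ is a sensor and $i\le j$;
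- $C$ is closed and $C\subseteq P(x)\cap A_j$;
- $\theta_x(A_i\cup C)=1$.

After line 4, this follows from Lemma B.1. We check that each outcome preserves it.

**Drop.** The state after $\alpha_{i-1}[C]$ is $A_{i-1}\cup C\subseteq A_j$. If the following attempt of $x$ failed, Lemma B.1(ii) would give $R(\alpha_{i-1}s)=0$. Hence $\theta_x(A_{i-1}\cup C)=1$.

**Switch.** The two observed rewards are exactly the precondition of Pivot. It returns a sensor with $j=i-1$. Since $C$ is reset to $\emptyset$, Lemma B.1 gives the invariant.

**Keep.** We must show that $a_i\in P(x)$. The set $A_i\cup C$ is closed and satisfies $\theta_x$, so $P(x)\le A_i\cup C$ by Lemma A.1(c). Since $C\subseteq P(x)$, every element of $(A_i\cup C)\setminus P(x)$ lies in $A_i$. An element of $P(x)\setminus C$ later than $a_i$ would therefore make $P(x)$ the larger set. Thus
$$P(x)\setminus C\subseteq\{v:v\preceq a_i\}.\tag{2}$$

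Suppose $a_i\notin P(x)$, and let $E=\{v\in P(x):v\prec a_i\}$. This set is closed, and (2) gives $P(x)=E\cup C$. Every settled member of $E$ lies in $A_{i-1}$, and every unsettled member occurs in each pass of $\Omega$. By Lemma A.1(e), the word $\alpha_{i-1}\Omega$ achieves $E$. The word $[C]$ then achieves $C$, so $x$ is achieved after its next attempt. Lemma B.1(i) gives $R(\alpha_{i-1}\Omega s)=1$, contrary to line 9.

Hence $a_i\in P(x)$. Both $P(x)$ and $A_j$ are closed and contain $a_i$. The enlarged set $C'$ is therefore a closed subset of their intersection. Finally, $A_{i-1}\cup C'\supseteq A_i\cup C$, so the last condition of the invariant holds.

**End of a scan.** At $i=0$, the closed set $C\subseteq P(x)$ satisfies $\theta_x$. A proper subset of $P(x)$ is smaller than $P(x)$, so Lemma A.1(c) forces $C=P(x)$. Line 13 thus stores the correct set and key. The set $D\cup\{x\}$ is closed because $C\subseteq D$. It lies in $\mathrm{Anc}\cap V^*$ by Lemma B.1. This completes the induction.

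**Cost.** Each scan settles a new member of $\mathrm{Anc}$, so $g$ is settled within $k$ scans. At that point $P(g)\subseteq D$, and the output is correct.

A scan with $|D|=m$ makes at most $2m$ direct tests and $m+1$ calls to Pivot. Summing over $m=0,\dots,k-1$ gives the episode bound. Within a scan, $z$ starts with at most $n\ell$ letters. Each of the at most $m$ switches adds at most $n\ell+2m+1$ letters. Every episode therefore has length $O(kn\ell)$, and all computations take polynomial time. ∎

### B.3 Proof of Corollary 5.3

Replace each letter of a query by $r=\lceil p_0^{-1}\ln(4n/\gamma)\rceil$ consecutive copies. Compare the noisy and noiseless states at the ends of these blocks. The first disagreement must occur in a block where the noiseless run achieves a new subgoal and all $r$ attempts fail. There are at most $n$ such blocks, so a disagreement has probability at most $ne^{-p_0r}\le\gamma/4$.

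The observed bit is therefore wrong with probability at most $\rho+\gamma/4=1/2-\gamma/4$. Let $N$ be the bound of Theorem 5.2 with $k$ replaced by $n$. Answer each query by the majority of $\lceil8\gamma^{-2}\ln(N/\delta)\rceil$ episodes. By the Azuma–Hoeffding inequality, each answer is wrong with probability at most $\delta/N$. A union bound completes the proof. ∎

## C Proofs for the Cost Analysis

### C.1 Proof of Corollary 6.1

In the tree, $\mathrm{Anc}$ is a path with at most $1+\log_2n$ nodes. Theorems 4.2 and 5.2 give both claims.

In the random graph, the expected number of paths from $u$ to $v>u$ is $\mu(u,v)=p(1+p)^{v-u-1}$. Hence
$$\mathbb E[k]\le1+\sum_{u<n}\mu(u,n)=(1+p)^{n-1}\le n^c.$$
By Markov's inequality, $k\le n^c\sqrt{\ln n}$ with probability $1-o(1)$. Theorem 5.2 then gives the episode bound.

If $\mathrm{Anc}$ does not induce a tree directed toward $g$, some $u$ has two children in $\mathrm{Anc}$. There are then two edge-disjoint paths from $u$ to some $v$, together with a possibly empty path from $v$ to $n$. The three paths share no edges. The expected number of such configurations is at most
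$$\sum_{u<v<n}\mu(u,v)^2\mu(v,n)+\sum_{u<n}\mu(u,n)^2\le(n^2p^3+np^2)\,n^{2c}=O(n^{2c-1}\log^3n).$$
For $c<1/2$ this tends to zero, and Theorem 4.2(3) applies. ∎

In the remaining proofs, we fix the agent's random bits. No feedback arrives before $g$ is achieved, so each episode is a word chosen in advance. Its *outcome* is the step at which $g$ is achieved, or $\infty$.

### C.2 Proof of Theorem 6.2

Let $k=2q+1$. Take $q$ roots and $q$ further AND subgoals, and let $g$ be the AND of all $2q$. Include each edge $u\to v$ from the first group to the second independently with probability $1/2$. Under either rule, $P(v)$ is the parent set of $v$. The required output therefore determines all $q^2$ edge indicators.

For a given word, let $t(u,v)$ be the position of the first $v$ after the first $u$, or $\infty$ if there is none. The outcome is determined by the word and by the largest $t(u,v)$ over the edges that are present.

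We answer each query with extra information. We reveal the previously unrevealed indicators in decreasing order of $t(u,v)$, and stop at the first present edge or when none remain. Together with earlier answers, this determines the outcome.

Unrevealed indicators remain independent fair bits. Each episode therefore reveals at most two indicators in expectation. After $N$ episodes, all of them are revealed with probability at most $2N/q^2$. Otherwise the output is correct with conditional probability at most $1/2$. The success probability is thus at most $1/2+N/q^2$, which forces $N\ge q^2/6$. ∎

### C.3 Proof of Theorem 6.3

Take a path $v_1\to\dots\to v_s$ and layers $W_1,\dots,W_{2s}$ of $s$ subgoals each. The subgoal $v_1$ and the members of $W_1$ are roots. Each member of $W_{t+1}$ is the OR of $W_t$, and $g$ is the OR of $W_{2s}\cup\{v_s\}$. Label the $n-1=2s^2+s$ non-goal subgoals uniformly at random.

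The unique shortest plan is $v_1\cdots v_sg$. This path is also the goal's canonical hierarchy under either rule. Define the *null structure* by deleting the edge $v_s\to g$.

Fix a word. Split it into consecutive segments, ending a segment as soon as it contains $h=\lceil(n-1)/20\rceil$ distinct non-goal letters. The outcomes in the two structures can differ only if $v_s$ is achieved while no member of $W_{2s}$ is. This requires one of two events.

1. The word $v_1\cdots v_s$ is a subsequence of the first $2s$ segments, the last of which may be incomplete. There are at most $\binom{3s-1}{s}\le8^s$ order-preserving assignments of its letters to segments. For large $s$, the probability is at most $8^s\bigl(h/(n-1-s)\bigr)^s\le2^{-s}$.
2. There are at least $2s$ complete segments, and segment $t$ misses $W_t$ for some $t\le 2s$. The probability is at most $2s(19/20)^s$.

Thus $N$ fixed words all have their null outcomes except with probability $Ne^{-\Omega(s)}$. Null outcomes depend only on the labels of the layers. Given those labels, the order of the path is uniform. The success probability is therefore at most $Ne^{-\Omega(s)}+1/s!$, and $s=\Theta(\sqrt n)$. ∎

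### C.4 Proof of Theorem 6.4

Fix $d=\lceil5/\varepsilon\rceil$ and let $m$ be large. Put
$$J=2^{m-1},\qquad M=mJ,\qquad r=M+1,\qquad t=\lceil M^{1/d}\rceil.$$

**Partitions.** There exist $r$ partitions of $\{1,\dots,M\}$, each with $J$ blocks of size $m$, such that every set of size at least $M/2$ meets all blocks of at least one partition.

To see this, choose the partitions independently and uniformly. A fixed set of size at least $M/2$ misses some block of a given partition with probability at most $J2^{-m}=1/2$. It does so for all $r$ partitions with probability at most $2^{-M-1}$. A union bound over the at most $2^M$ sets proves existence. Write $B_{i,1},\dots,B_{i,J}$ for the blocks of partition $i$.

**Gadget.** A gadget has $M$ input subgoals and a hidden, uniformly random set $T$ of $t$ inputs. Its other subgoals are
$$v_0=\mathrm{AND}(T),\qquad o_{i,j}=\mathrm{OR}\bigl(\{v_{i-1}\}\cup B_{i,j}\bigr),\qquad v_i=\mathrm{AND}(o_{i,1},\dots,o_{i,J}),$$
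for $1\le i\le r$ and $1\le j\le J$. Its output is $v_r$. It has $\Gamma=1+r(J+1)\le M^2$ non-input subgoals. In the *null gadget*, $v_0$ can never be achieved.

**Masking claim.** Fix a word and the times at which the inputs are achieved. Let $Y$ be the last set of achieved inputs whose size is below $M/2$. We claim that if $T\not\subseteq Y$, the output is achieved at the same time as in the null gadget.

The two gadgets agree until $v_0$ is achieved. If that happens, at least $M/2$ inputs are already achieved, since $T\not\subseteq Y$. These inputs meet all blocks of some partition $i$. From then on, every $o_{i,j}$ has its prerequisite satisfied in both gadgets. Stage $i$ and all later stages therefore continue to agree. This proves the claim.

**Composition.** Arrange independent gadgets in a complete $M$-ary tree with $d$ levels, so that the outputs of one level are the inputs of the next. The $M^d$ bottom inputs are roots, and the top output is $g$. Then $M^d\le n\le M^{d+2}$.

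A plan that follows the hidden sets has length at most
$$t^d+\Gamma(1+t+\dots+t^{d-1})\le(\Gamma+1)t^d\le M^5\le n^\varepsilon.$$

The *null structure* uses null gadgets throughout. If the output of a null gadget is achieved, take the least $i\ge1$ for which $v_i$ is achieved. Each $o_{i,j}$ must have been enabled by its own block, so at least $J$ inputs are achieved. Every plan in the null structure thus has length at least
$$J^d=M^d/m^d\ge M^{d-1}\ge n^{1-\varepsilon}.$$

**Indistinguishability.** A fixed word determines a set $Y$ for every gadget of the null structure. Each hidden set lies in the corresponding $Y$ with probability at most $2^{-t}$. If none does, the masking claim, applied from the bottom upward, shows that every output is achieved at its null time. The outcome of the word therefore differs from its null outcome with probability at most $n2^{-t}$.

Run the agent on the null outcomes. This fixes at most $N$ query words and one output word. Except with probability $(N+1)n2^{-t}$, all of them have their null outcomes in the true structure. In that event the agent produces the same output, which is not a plan if it is shorter than $n^{1-\varepsilon}$.

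Since $t\ge n^{1/(d(d+2))}$, any $\eta<1/(d(d+2))$ makes this probability $o(1)$ for $N\le2^{n^\eta}$. An agent that identified $R$ could compute a shortest plan, which gives the last assertion. ∎

Finally, suppose subgoals are observed on this family. Achieve all inputs of a gadget except one, and then attempt $v_0$. The attempt fails exactly when the omitted input belongs to $T$. Each subgoal is an input of at most one gadget, so $n$ episodes identify all hidden sets.
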